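# Single-Channel Scheduling with Acknowledgments and Binary-Encoded Deadlines is EXPTIME-Complete When One Packet in Three May Be Lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several closed-loop systems share one channel, and system $i$ must receive a packet at least once in every $\alpha_i$ steps. Deliveries are acknowledged, and at most $n$ of any $W$ consecutive packets are lost. Bahraini, Zanon, Falcone and Colombo handle losses by shortening each $\alpha_i$ and solving a lossless problem. We classify the lossy problem for all fixed $1\le n<W$, with the $\alpha_i$ written in binary. If $W=n+1$, their reduction is exact and the problem is PSPACE-complete. If $W\ge n+2$, the problem is EXPTIME-complete. Their own formulation, with one loss bound per system, is EXPTIME-hard on one channel. These EXPTIME-hard problems have no polynomial-time algorithm and, unless PSPACE = EXPTIME, no polynomial-time reduction to lossless scheduling.

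## I. Introduction

The *pinwheel problem* (PP), posed in 1989 [2], asks whether one server can visit each task $i$ at least once in every $\alpha_i$ steps. Bahraini et al. [1] arrive at it from networked control. Reachability analysis gives each control loop a *safe time interval* $\alpha_i$, and a schedule that respects these intervals keeps every loop in its invariant set.

Wireless links lose packets. In [1], deliveries are acknowledged and at most $n_i$ packets are lost in any $\alpha_i$ consecutive steps. The proposed scheduler follows a lossless schedule for the intervals $\beta_i=\alpha_i-n_i$ and repeats every lost packet. Theorem 11 of [1] states that this succeeds whenever any scheduler does. The method is safe, but Example 1 below shows that it can reject feasible instances. We ask whether a better choice of lossless instance could make it exact.

We prove that it could not, unless PSPACE = EXPTIME, if the lossless instance is to be computed in polynomial time. With numbers in binary, the lossy problem of [1] is EXPTIME-hard, already for one channel and $n_i=\lceil\alpha_i/3\rceil$. We also classify the single-channel problem under each fixed rule "at most $n$ losses in any $W$ steps", with $1\le n<W$. It is PSPACE-complete for $W=n+1$ and EXPTIME-complete otherwise.

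The lossless problem is by now well understood. Density $\sum_i1/\alpha_i\le5/6$ guarantees a schedule [3]. PP was proved NP-hard by Kleinberg and Mishra [4] and then PSPACE-complete by Fotakis et al. [5]. Window bounds on losses are known as weakly hard constraints [6], and synthesis under window counting constraints is studied in [7]. We know of no earlier lower bound beyond PSPACE for pinwheel scheduling with losses.

The closest work is [5], and we borrow its architecture:

- days divided into hours, with bounded ascents, enforced by clock tasks;
- bits stored in the positions of two jobs with different ascent bounds;
- a calendar enforced by prime labels, prime-power reservations and jobs of ascent one, and analyzed on windows free of foreign reservations.

The main new ingredient is a pair of agents through which the channel makes a binary choice. The scheduler can always postpone one of the two, but the channel decides which. We must also show that the scheduler cannot escape by rebuilding its calendar or running it backwards. A reduction that only preserves feasibility does not give this, so we build and prove our own version of each component.

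Section II states the problems and Section III collects background. Section IV gives the main theorem and the reduction, which Section V proves correct.

## II. Problem statement

### A. Problem formulation

There are $q$ agents with safe time intervals $\alpha_i$, and a list $\mathcal C$ of *connection patterns*, the sets of agents that can be addressed together. On a *single channel*, $\mathcal C$ consists of the singletons. All numbers are written in binary.

Let $\nu(t)=1$ if the transmission at step $t\ge1$ is lost, and $\nu(t)=0$ otherwise. A *policy* selects the pattern for step $t$ from $\nu(1),\dots,\nu(t-1)$. The agents in that pattern are *served* if $\nu(t)=0$. A policy is *feasible* if, for every permitted loss sequence, each agent $i$ is served in every $\alpha_i$ consecutive steps. We consider two loss models.

**Assumption 1** (from [1]). For each $i$, any $\alpha_i$ consecutive steps contain at most $n_i$ losses.

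**Assumption 2.** Any $W$ consecutive steps contain at most $n$ losses, where $1\le n<W$ are fixed.

**Problem 1** ($\mathrm P_0$). Given $\mathcal C$ and $\{\alpha_i\}$, decide whether a feasible policy exists when nothing is lost.

**Problem 2** ($\mathrm P_{\rm b}$, called P3 in [1]). Given $\mathcal C$, $\{\alpha_i\}$ and $\{n_i\}$, decide whether a feasible policy exists under Assumption 1.

**Problem 3** ($\mathrm P_{n,W}$). Given $\{\alpha_i\}$, decide whether a feasible single-channel policy exists under Assumption 2.

Put $s:=W-n$ and
$$\eta(\alpha):=n\lfloor \alpha/W\rfloor+\min(n,\alpha\bmod W),\qquad \Phi(k):=k+n\lceil k/s\rceil .$$
Under Assumption 2, the largest possible number of losses in $\alpha$ consecutive steps is $\eta(\alpha)$. Hence Assumption 2 implies Assumption 1 with $n_i=\eta(\alpha_i)$.

A step without loss is a *slot*. Let $\tau_j$ be the time of slot $j$. We set $\tau_0=0$ and count every agent as served in slot $0$. Assumption 2 gives $\tau_{j+k}-\tau_j\le\Phi(k)$. With $\beta_i:=\alpha_i-n_i$, Assumption 1 gives
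$$\tau_{j+\beta_i}-\tau_j\le\alpha_i\qquad(j\ge0).\tag{1}$$

### B. An instance rejected by the shortened intervals

**Example 1.** Let $(\alpha_i)=(3,4,5,9)$ and $(n_i)=(1,2,2,3)$, with patterns $C_1=(1,2)$, $C_2=(1,3)$, $C_3=(1,4)$. Here Assumption 1 is equivalent to Assumption 2 with $n=1$, $W=3$, and every bound $n_i$ can be attained.

The lossless instance $(\beta_i)=(2,2,3,6)$ is infeasible. An occurrence of $C_3$ after the first step needs $C_1$ on both sides, which leaves three steps without $C_2$.

Nevertheless, a feasible policy exists. Follow the cycle $C_1,C_2,C_3,C_1,C_2$ and repeat lost packets, with one exception: if the second entry is lost, return to the first. Two slots follow every loss, so this happens at most once per cycle. Moreover, the second entry is always delivered one step after the first. The waiting times are as follows.

- Agent 1 waits at most 2 steps.
- Agent 2 waits at most $1+\Phi(2)=4$ steps.
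- Agent 3 waits at most $\Phi(3)=5$ steps.
- Agent 4 waits at most $\Phi(6)=9$ steps.

Thus the necessity part of [1, Theorem 11] fails. Its proof uses $n_i$ consecutive losses, which the bounds of the other agents may forbid.

## III. Mathematical background

### A. Lossless scheduling

Problem $\mathrm P_0$ asks for a cycle in the graph whose vertices record the time since each agent was served. It therefore lies in PSPACE, as observed for PP in [2].

**Theorem 1** ([5, Theorem 1.1]). PP, with an explicit list of deadlines written in binary, is PSPACE-complete.

**Proposition 1.** Let $W=n+1$ and $n_i=\eta(\alpha_i)$. Under either assumption, a feasible policy exists if and only if $\{\mathcal C,\{\beta_i\}\}$ is accepted by $\mathrm P_0$.

*Proof.* By (1), following a lossless schedule slot by slot is feasible. This is the shifted schedule of [1]. Conversely, let the slots be the multiples of $W$. A feasible policy then serves agent $i$ in every $\lfloor\alpha_i/W\rfloor=\beta_i$ consecutive slots. ∎

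### B. Alternating machines

**Theorem 2** ([8]). Every language in EXPTIME is decided by an alternating Turing machine in polynomial space.

Fix such a machine and an input word $\omega$. As usual, we assume that every non-halting configuration has two successors, numbered $0$ and $1$, and that all branches halt in fewer than $2^m$ steps, with $m$ polynomial in $|\omega|$. A halting configuration is its own successor. For a universal configuration $\gamma$ from which the machine rejects, let $u^*(\gamma)$ be the number of a successor from which it rejects. In all other cases let $u^*(\gamma)=0$.

Put $\Gamma:=4\cdot2^m$. A *state* $X=(\gamma,c,\bar u)$ consists of a configuration, a counter modulo $\Gamma$, and a bit. A *round* with input $u\in\{0,1\}$ leads from $X$ to $X'=(\gamma',c+1,\bar u')$ under the following rules.

- If $4\nmid c$, then $\gamma'=\gamma$ and $\bar u'=\bar u$.
- If $4\mid c$, the round is *active* and $\bar u'=u$. For $c=0$, the configuration $\gamma$ must be halting and accepting, and $\gamma'$ is the initial one. For $c\ne0$, $\gamma'$ is a successor of $\gamma$, namely successor $u$ if $\gamma$ is universal.

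These rules are expressed by a CNF formula $R$ in $X,u,X'$ and existentially quantified auxiliary variables. It is computable in polynomial time.

**Lemma 1.** If $\omega$ is accepted, then from a suitable state one can continue forever, choosing each $X'$ after seeing $u$. If $\omega$ is rejected, there are no $2\Gamma$ consecutive rounds in which every active round has $u=u^*(\gamma)$.

*Proof.* In the first case, start from the initial configuration with $c=1$ and keep to configurations from which the machine accepts. In the second case, two of the rounds have $c=0$. Between them the machine rejects from every configuration visited, so the later one violates the rules. ∎

## IV. Main results: the reduction

**Theorem 3.** Fix $1\le n<W$, and let all input numbers be written in binary.

1. If $W=n+1$, then $\mathrm P_{n,W}$ is PSPACE-complete.
2. If $W\ge n+2$, then $\mathrm P_{n,W}$ is EXPTIME-complete.
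3. If $W\ge n+2$, then $\mathrm P_{\rm b}$ is EXPTIME-hard, even on a single channel with $n_i=\eta(\alpha_i)$.

Part 1 follows from Theorem 1 and Proposition 1. From now on $s\ge2$. We translate rounds successively into a program that moves tokens, a calendar, a set of periodic jobs, and a list of safe time intervals.

### A. A program on four shelves

There are four shelves, numbered from the bottom, and $2N$ tokens: a *weak* and a *strong* one for each index $i\in\{1,\dots,N\}$. Initially both tokens of index 1 are on shelf 2, and both tokens of index 2 are on shelf 4. Every other index is a Boolean variable, with one token on shelf 1 and one on shelf 3. The variable is true if its strong token is on shelf 3.

There are three instructions.

- $\mathrm{move}(i,b,b')$: a token of index $i$ passes from shelf $b$ to the adjacent shelf $b'$. If both are on shelf $b$, either may be chosen.
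- $\mathrm{test}(b,S)$: execution fails unless shelf $b$ holds a strong token with index in $S$.
- $\mathrm{gate}$: for $i=1,2$, one token of index $i$ passes from shelf $2i$ to shelf $2i-1$. The gate *uses* $i$ if the strong token is chosen.

To *write* a variable, move its token from shelf 3 through shelf 2 to shelf 1, and move either of its tokens back. This gives it any desired value.

To *check* a CNF formula, give each variable $x$ a companion $x^*$. Write $x^*$ and apply $\mathrm{test}(3,\{x,x^*\})$ and $\mathrm{test}(1,\{x,x^*\})$, which force $x^*=\neg x$. Each clause is then a test on shelf 3.

One *pass* of the program is:

1. Execute the gate and write $u$.
2. Apply $\mathrm{test}(1,\{1,u\})$ and $\mathrm{test}(3,\{2,u\})$, followed by $\mathrm{move}(1,1,2)$ and $\mathrm{move}(2,3,4)$.
3. Write $X'$ and the auxiliary variables, and check $R$.
4. Write $X$ and check $X=X'$.

The next statement is immediate from the definitions.

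**Lemma 2.** A pass that does not fail carries out a round. Its gate uses 1 if $u=1$, and uses 2 if $u=0$. Conversely, every round is carried out by a pass whose gate uses only that one index.

### B. The calendar

Choose a multiple $K$ of $s$ with $K\ge2N+8$, as small as possible. Put
$$a_2:=2K-2,\qquad a_i:=iK\ \ (i\ne2),\qquad A:=(N+1)K .$$
The weak token of index $i$ has *bound* $a_i$, and the strong one has bound $a_i+2$. All bounds are below $A$.

A *row* is a set of $2N$ integers in $[0,24A)$, called *cells*. A *run* through a sequence of rows places the tokens bijectively on each row. From one row to the next, each token rises by at most its bound and may fall arbitrarily.

Shelf $b$ is represented by the *band* $[6(b-1)A,6bA)$. Cells in it are given relative to $z_b$, where
$$(z_1,z_2,z_3,z_4):=(3A,\,9A,\,15A,\,21A-1).$$
At each point of the program, the multiset of indices on each shelf is known in advance. It determines two rows.

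- In the *rest row*, a band with $g$ tokens has the cells $-1,\dots,-g$.
- In the *probe row*, a band has the cell $-a_i$ for each index $i$ that it holds, and also $-a_i-1$ if it holds $i$ twice. These cells are *meant for* $i$.

The calendar starts with the rest row. Each instruction appends rows as follows.

- **Move down.** Append the new rest row, the new probe row, and the new rest row.
- **Move up from shelf $b$.** Remove the lowest rest cell of band $b$, and add a *ferry* cell at absolute height $z_b$. Raise the ferry by one per row until the new rest row is reached. Then append the new probe row and the new rest row.
- **$\mathrm{test}(b,S)$.** Append the probe row with the cells $-a_i$, $i\in S$, of band $b$ raised by one. Next append the rest row with cell $-1$ of band $b$ replaced by $3$, and then the rest row.
- **Gate.** Append the probe row. Next append the rest row with the cells of bands 2 and 4 replaced by $\{0,-4\}$. Next append the new rest row with the single cell of band $2i$ replaced by $a_i-1$, for $i=1,2$. Finish with the new rest row.

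Repeat the last row until the number $M$ of rows satisfies $M\equiv1\pmod s$ and $M>2s$. The rows are numbered $0,\dots,M-1$ and repeated cyclically. Rows $0$ and $M-1$ are equal.

For $i=1,2$, *critical jump $i$* is the rise of the weak token $i$ from $-a_i$ to $0$ in band $2i$, between the first two rows of the gate.

**Lemma 3.**

1. A run through successive copies of the calendar executes successive passes without failure. If a gate uses $i$, then critical jump $i$ is made in it.
2. Successive passes without failure can be executed by a run in which weak token $i$ always rises by at most $a_i-1$, except for critical jump $i$ when the gate uses $i$. The placement in the first row of a gate does not depend on the choices made in that pass.

*Proof.* 1) Only a ferry can lie within distance $A$ of a border between bands. So a token can cross a border upwards only when the ferry does, and then only one token can. The net flow across each border is fixed by the numbers of cells. Hence tokens change bands exactly in the numbers and directions prescribed by the instructions.

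Consider a probe row, possibly with raised cells. All cells of the following row have relative height at least $-2N$. A token of index $j<i$ in a cell meant for $i$ reaches at most
$$-a_i+1+a_j+2\le-K+5<-2N .$$
Thus each cell holds an index at least as large as the one it is meant for. The two multisets of indices are equal, so each cell holds exactly that index. In particular, each move transfers the correct index.

In a test, cell $3$ can be reached only by a strong token from a raised cell. In the gate, cell $a_i-1$ cannot be reached from $-4$, so the token that stays in band $2i$ is the one that was at $0$. If it is the weak token, it has made the critical jump.

2) Entering a probe row requires only descents. From it every token can reach $-2$, and a token at $-a_i$ can reach $-1$, with a rise of $a_i-1$. In a test, send a suitable strong token to $3$. Rearranging rest cells or boarding the ferry requires a rise of at most $2N$.

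In the first row of the gate, put the weak token $i$ at $-a_i$ and the strong one at $-a_i-1$, for $i=1,2$. Either can then go to $0$, and on to $a_i-1$, while the other goes to $-4$ and descends to the band below. ∎

### C. Periodic jobs that enforce the calendar

Consider *days* $d\in\mathbb Z$, each with $w:=24AM$ *hours* $0,\dots,w-1$. A *job* has a period $p$ and an *ascent* $\delta\ge0$. It is intended to occupy one hour on each day of a residue class modulo $p$, its *due days*, with the hour rising by at most $\delta$ each time. A job with $\delta=0$ is *rigid*.

Put
$$E:=w+1,\qquad H:=2\Gamma+4,\qquad Z:=(2NwE+1)HM .$$
Define lists $L_0,\dots,L_w$ by
$$L_0:=\{Mv+r:\ v\text{ is a cell of row }r\},$$
$$L_e:=\{e-1,\dots,e+M-2\}\qquad(1\le e\le w-M+1),$$
where $v$ is an absolute height. The remaining lists are empty.

Let $\pi_0<\dots<\pi_{w-1}<\lambda_0<\dots<\lambda_w$ be the first $2w+1$ primes above $E$. With subscripts of $\pi$ taken modulo $w$, put
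$$\Pi:=\prod_h\pi_h,\qquad Q_{h,j}:=\pi_h\pi_{h+1}\cdots\pi_{h+j-1},\qquad Q_h:=Q_{h,w-1}=\Pi/\pi_{h-1}.$$
For $e\ge1$, let $\Lambda_e$ be the least power of $\lambda_e$ that is at least $Z$ and congruent to $1$ modulo $M$. Define $\Lambda_0$ in the same way, with $4wM\max_{e\ge1}\Lambda_e$ in place of $Z$. Put
$$P_e:=\Pi E\Lambda_e,\qquad P:=P_0 .$$
All $P_e$ are congruent modulo $M$ and coprime to $M$.

For each $h\in\{0,\dots,w-1\}$, create the following rigid jobs.

- **(R1)** For $1\le j\le w-1$, a *family* $(h,j)$ of $\pi_{h+j-1}-1$ jobs of period $Q_{h,j}$.
- **(R2)** $M-1$ jobs of period $Q_hM$.
- **(R3)** For each $e$ and each $\ell\ge1$ with $\lambda_e^\ell\le\Lambda_e$, a set of $\lambda_e-1$ jobs of period $Q_hME\lambda_e^\ell$. If $h\notin L_e$, add one more job of period $Q_hME\Lambda_e$.

The other jobs are:

- one *token job* of period $P$ and ascent $Ma+1$ for each token, where $a$ is its bound;
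- one *climber* of period $P_e$ and ascent $1$ for each nonempty list $L_e$ with $e\ge1$;
- $\pi_{h-1}-1$ *fillers* of period $MP_e$ and ascent $s$ for each pair $(h,e)$ with $h\in L_e$.

Let $J$ be the number of jobs. Rigid periods are at most $P$, and the largest period is $p_*:=MP$.

**Lemma 4.** Give each rigid job a fixed hour and a class of due days, so that jobs with the same hour have disjoint classes. Then the hours can be labeled bijectively by $0,\dots,w-1$ with the following property. The days left free at the hour labeled $h$ lie in one class modulo $Q_hM$, and they form a union of classes $F_{h,e}$ modulo $Q_hME\Lambda_e$, one for each $e$ with $h\in L_e$.

*Proof.* Suppose that the days still free at some hour form one class modulo $Q$. We use three facts.

- Any further job at that hour has a period divisible by $Q$.
- Jobs of periods $Qp$ and $Qp'$, with $p,p'$ coprime, cannot both be there, by the Chinese remainder theorem.
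- Placing $p-1$ jobs of period $Qp$ there leaves one class modulo $Qp$.

No two of the $w$ families $(h,1)$ can share an hour. So each occupies exactly one hour, which we label $h$.

Suppose that, for every $h$, the families $(h,1),\dots,(h,j)$ occupy label $h$, where $j\le w-2$. By divisibility, family $(h,j+1)$ can use only labels $h$ and $h+1$ (modulo $w$). The two families that could use label $h$ multiply $Q_{h,j}$ by different primes, so they cannot share it. Again each family occupies exactly one hour.

Family $(0,j+1)$ has $\pi_j-1>\pi_0$ jobs, whereas label 1 has room for only $\pi_0$ of them. It therefore occupies label 0. This forces family $(w-1,j+1)$ to label $w-1$, and so on downwards. By induction, (R1) leaves one class modulo $Q_h$ at label $h$.

For $g\ne h$, the number $Q_g$ divides none of the periods created for $h$ in (R2) and (R3). Those jobs are therefore at label $h$. After (R2), one class modulo $Q_hM$ remains. It splits into $E$ classes modulo $Q_hME$.

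The $E$ sets in (R3) with $\ell=1$ cannot share these classes, so each takes exactly one. By divisibility, the remaining jobs created for $e$ lie in the class taken by $e$. They reduce it to one class $F_{h,e}$, which is filled if $h\notin L_e$. ∎

There is a *standard placement* of the jobs. Give hour $h$ the label $h$, and place the rigid jobs so that $F_{h,e}$ is given by
$$d\equiv0\pmod{Q_h\Lambda_e},\qquad d\equiv hP\pmod M,\qquad d\equiv e\pmod E .$$
The fillers for $(h,e)$ stay at hour $h$ and cover the days of $F_{h,e}$ not divisible by $\Pi$. Climber $e$ covers what remains of the classes $F_{h,e}$, visiting $L_e$ cyclically in increasing order.

The only places left are the hours $Mv+r$ of the days $\ell P$, where $r=\ell\bmod M$ and $v$ is a cell of row $r$. There are $2N$ of them on each such day, one for each token job. Consequently,
$$\sum_{\text{jobs}}1/p=w.\tag{2}$$

### D. The agents

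Put
$$U:=2Zp_*^2,\qquad Y:=(Jp_*+1)(Jw+1),\qquad D:=5Y(s+1)U .$$
Let $T=2^\kappa w$, with $\kappa$ least such that $T>2w^2(D+1)$. Note that $s\mid w$ and $2w\mid T$.

Each agent first receives a *slot deadline* $k$.

- Each job becomes an agent with $k=pT+\delta$.
- For each $\ell=1,\dots,\kappa$, there are $w$ *clock agents* with $k=2^\ell w$.

Let agents 1 and 2 be the weak token jobs of indices 1 and 2. Their slot deadlines $k_i=PT+Ma_i+1$ satisfy $k_1\equiv1$ and $k_2\equiv-1\pmod s$. Define
$$\alpha_1:=\Phi(k_1)-n,\qquad\alpha_2:=\Phi(k_2)-1,\qquad\alpha_i:=\Phi(k_i)\quad(i\ge3).$$
With $n_i=\eta(\alpha_i)$, direct substitution gives
$$\beta_1=k_1-1,\qquad\beta_2=k_2-1,\qquad\beta_i=k_i\quad(i\ge3),\tag{3}$$
$$\alpha_1+\alpha_2=(k_1+k_2)W/s-1.\tag{4}$$

The numbers $N,M,w$, the primes, the exponents in the $\Lambda_e$, and $\kappa$ are polynomial in $|\omega|$. So there are polynomially many agents, and the list $\{\alpha_i\}$ is computable in polynomial time.

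## V. Main results: correctness

### A. Accepted words

**Proposition 2.** If $\omega$ is accepted, there is a feasible single-channel policy under Assumption 1 with $n_i=\eta(\alpha_i)$.

*Proof.* We first show that
$$\tau_{j+g}-\tau_j\le gW/s\qquad\text{whenever } s\mid g\text{ and }g\ge PT-w.\tag{5}$$
By (1) and (3), this inequality holds for the clock deadline $2w$ and for the filler deadline $f=MP_1T+s$. Since $f\equiv s\pmod{2w}$, some $0\le\ell<w$ satisfies $\ell f\equiv g\pmod{2w}$. Moreover,
$$\ell f\le2wMP_1T\le PT/2\le g .$$
So $g$ is a sum of terms $f$ and $2w$, which proves (5).

The policy assigns an agent to each slot and transmits to it until delivery. Hour $y$ of day $d\ge0$ is slot $dT+y+1$, and the jobs follow the standard placement. The clock agents of level $\ell$ take the classes $2^{\ell-1}w+y+1$ modulo $2^\ell w$, for $0\le y<w$. These classes partition the other slots.

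The token jobs follow a run given by Lemmas 1, 2 and 3(2), with inputs chosen below. Apart from critical jumps, each agent $i$ waits at most $\beta_i$ slots, also before its first service. By (1), these waits are safe.

In the first row of a gate, agents 1 and 2 are served in slots $j_1<j_2$ of the same day, with
$$j_2-j_1=M(z_4-a_2-z_2+a_1)\equiv1\pmod s .$$
Both $g_1:=j_1+k_1-j_2$ and $g_2:=j_2+k_2-j_1$ therefore satisfy the conditions of (5). After slot $j_2$, the policy knows $\Delta:=\tau_{j_2}-\tau_{j_1}$, and (5) gives
$$\tau_{j_1+k_1}-\tau_{j_1}\le g_1W/s+\Delta,\qquad \tau_{j_2+k_2}-\tau_{j_2}\le g_2W/s-\Delta .$$
The right-hand sides are integers, and by (4) their sum is $\alpha_1+\alpha_2+1$. If the first is at most $\alpha_1$, the policy takes $u=1$ and makes only critical jump 1. Otherwise the second is at most $\alpha_2$, and it takes $u=0$ and makes only critical jump 2.

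The decision precedes the next row, and the chosen jump is safe. By Lemma 1 the rounds continue forever. ∎

### B. Rejected words

Throughout this subsection, fix a policy that is feasible under Assumption 2. We play it against loss sequences of a special form.

Let $B\subset\mathbb Z$ be unbounded above, with $0,-s,-2s,\dots$ as its nonpositive elements. Consecutive elements differ by $s$ or $s+1$, and a difference of $s+1$ is a *slip*. We require that any $2PT/s$ consecutive differences include at most one slip.

The *burst sequence* of $B$ loses $n$ packets after each slot $j\in B$, $j\ge0$, and no others. It satisfies Assumption 2, and
$$\tau_{j+g}-\tau_j=g+n\,|B\cap[j,j+g)|.\tag{6}$$
Call $[j,j+k)$ *aligned* if its elements in $B$ are exactly those congruent to $j$ modulo $s$.

**Lemma 5.** Under a burst sequence, let an agent with slot deadline $k$ be served in slot $j$ and next in slot $j+g$.

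1. For clock agents and rigid jobs, $g\le k$. For token jobs, $g<k+s$. For every job, $g\le pT+2w$.
2. If $[j,j+k)$ is aligned, then $g\le k$, and $g<k$ for agents 1 and 2.
3. Any $T$ consecutive slots contain at most $w$ services of jobs.

*Proof.* 1) Suppose $g>k$. Since $\alpha\le\Phi(k)$, equation (6) shows that $[j,j+g)$ contains fewer than $\lceil k/s\rceil$ elements of $B$. It thus lies strictly between two elements of $B$ that are $\lceil k/s\rceil$ differences apart. If $\sigma$ of those differences are slips, then
$$g\le s\lceil k/s\rceil+\sigma-1 .$$
Here $\sigma\le M$ for fillers, and $\sigma\le1$ for all other agents. The claims follow, since $s\mid k$ for clock agents and rigid jobs.

2) In this case (6) gives $\tau_{j+k}-\tau_j=\Phi(k)$.

3) By 1), the clock agents take at least $\sum_{\ell=1}^\kappa T/2^\ell=T-w$ of these slots. ∎

A *layout* consists of integers $x_0<\dots<x_{w-1}<x_0+T$, a class of due days for each job, and an hour for each rigid job. It identifies hour $y$ of day $d$ with slot $dT+x_y$. Services *follow* the layout on an interval of days if:

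- the jobs occupy exactly the hours;
- each job is served once on each due day and on no other day;
- each rigid job uses its own hour.

Divide the slots into *epochs* of $(s+1)UT$ slots. An epoch is *regular* if its services are the restriction of services that follow some layout on an interval of days covering it. This depends only on the services within the epoch.

**Lemma 6.** Under every burst sequence, some epoch is regular.

*Proof.* For $0\le c<T$, let day $d$ consist of the slots in $(c+dT,c+(d+1)T]$. At most $w(D+1)$ of the first $(D+1)T$ slots serve jobs. Since $T>2w^2(D+1)$, we can choose $c$ so that no job is served in the last $2w$ slots of any of the days $0,\dots,D-1$. By Lemma 5(1), a job of period $p$ is then served in every $p$ consecutive days among $1,\dots,D-1$.

Suppose that it has $\mu$ services on these days, and that $\sigma$ of the gaps between them are shorter than $p$ days. Then $D-2p\le(\mu-1)p-\sigma$, so
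$$\mu\ge D/p-1+\sigma/p .$$
Let $\sigma_0$ be the number of these days with fewer than $w$ job services. Summing over the jobs, and using (2) and Lemma 5(3), gives $\sigma_0+\sum\sigma/p\le J$.

Mark the days with fewer than $w$ job services and the days on which a short gap ends. At most $Jp_*$ days are marked. On an interval of unmarked days, each job is served exactly on one class modulo its period.

On such an interval, write the job slots of day $d$ in increasing order as $dT+x_y(d)$, for $0\le y<w$. Lemma 5(3) gives $x_y(d+1)\ge x_y(d)$. If a rigid job passes from hour $y$ on day $d$ to hour $y'$ on day $d+p$, then
$$x_{y'}(d+p)\le x_y(d)\le x_y(d+p).\tag{7}$$
Thus $y'\le y$. Rigid jobs therefore change hours at most $Jw$ times in the interval. Mark those days too.

Fewer than $Y$ days are now marked, so some unmarked interval has at least $4(s+1)U$ days. On it each rigid job keeps its hour. Jobs of periods $\pi_0,\dots,\pi_{w-1}$ are pairwise due together on some day of this interval, so every hour carries a rigid job.

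By (7), all $x_y(d)$ are then constant, except possibly on the first and last $p_*$ days. The remaining days cover an epoch. ∎

An epoch is longer than $p_*^2$ days. Hence, in a layout of a regular epoch, rigid jobs with the same hour have disjoint classes, and Lemma 4 applies.

Consider a climber of period $P_e$, or a token job with $e=0$. Call one of its due days *exposed* if it lies in some $F_{h,f}$ with $f\ne e$. On an unexposed day, the job uses a label $h\in L_e$ and the day lies in $F_{h,e}$. Since $P_e$ is coprime to $\Lambda_f\ge Z$,
$$\text{at most } wE \text{ of any } Z \text{ consecutive due days are exposed.}\tag{8}$$

Split an epoch into $s+1$ *parts* of $UT$ slots. A *survey* makes one slip at each boundary between the first $s$ parts, and starts no other slip in them. Away from the boundaries, $B$ then coincides in these parts with each of the $s$ residue classes modulo $s$ in turn.

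**Lemma 7.** Every layout of a regular epoch that begins with a survey has the following properties.

1. The hours of a day are $w$ consecutive slots. Either each hour $y$ has label $y$, or each has label $w-1-y$.
2. For some $d^\circ$, hour $y$ is free of rigid jobs only on days $d\equiv d^\circ+yP\pmod M$.
3. Two token jobs that use the same hour on unexposed days have the same due days.

*Proof.* By (8), climber $e$ has $M+1$ consecutive unexposed due days in the middle half of each of the first $s$ parts. Its due days run through all classes modulo $M$, and each of the $M$ hours with labels in $L_e$ is free in only one class. So the climber traverses the same cycle through these hours in every part.

Since $s\mid T$, each step of this cycle starts at a slot of fixed residue modulo $s$. It is therefore aligned in one of the parts. By Lemma 5(2), every step $y\to y'$ satisfies $x_{y'}-x_y\le1$. Starting from the lowest hour and repeating none, the cycle must climb through $M$ consecutive slots.

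Let $I_e$ be this interval of hours. The intervals $I_e$ are distinct, and successive ones share $M-1$ hours. Hence $I_{e+1}=I_e+1$ for all $e$, or $I_{e+1}=I_e-1$ for all $e$. Since $w\ge2M$, the set differences of successive intervals locate every label. This proves 1). Each climbing step advances the day by $P_e\equiv P\pmod M$, which proves 2).

Successive climbers share at least two hours, and $\operatorname{lcm}(Q_g,Q_h)=\Pi$ for $g\ne h$. So all climbers are due in one class $d^*$ modulo $\Pi$, and all free days at label $h$ are congruent to $d^*$ modulo $Q_h$.

By 2), every token job uses at least two hours, so its due days are also congruent to $d^*$ modulo $\Pi$. Two token jobs that use the same $F_{h,0}$ agree modulo $E\Lambda_0$ as well, and hence modulo $P$. ∎

**Proposition 3.** If $\omega$ is rejected, no single-channel policy is feasible under Assumption 2.

*Proof.* We derive a contradiction from the fixed feasible policy.

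*Step 1: fixing the layout.* There is a history of bursts, ending at the start of an epoch, such that every continuation to a burst sequence makes that epoch regular. Otherwise we could make the epochs irregular one after another, contrary to Lemma 6.

Play this history and then a survey. By Lemma 7(1), the days are the maximal runs of job slots. The due days and the rigid hours can thus be read from the survey. Up to the numbering of days, all continuations have the same layout.

*Step 2: extracting a run.* Call $MP$ consecutive days a *block*. The last part of the epoch contains $(2NwE+1)H$ successive blocks, in which each token job has $Z$ due days. By (8), some $H$ successive blocks contain no exposed due day of any token job. They can be found from the layout. Number them $0,\dots,H-1$.

For each token job, start at its unique due day in block 0 that is congruent to $d^\circ$ modulo $M$. Let $y_\ell$ be its hour $\ell P$ days later. By Lemma 7(2), $y_\ell\equiv\ell\pmod M$. By Lemma 7(3), different tokens have different $y_\ell$, since otherwise they would occupy the same slot. All these hours have labels in $L_0$.

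For a token of bound $a$, Lemma 5(1) gives $y_{\ell+1}-y_\ell\le Ma+s$. This difference is congruent to $1$ modulo $M$, and $M>s$. Hence
$$y_{\ell+1}-y_\ell\le Ma+1.\tag{9}$$

Suppose that labels equal hours. Write $y_\ell=Mv_\ell+(\ell\bmod M)$, so that $v_\ell$ is a cell of row $\ell\bmod M$. Then (9) gives $v_{\ell+1}-v_\ell\le a$, except between rows $M-1$ and $0$, where it gives $a+1$. Those two rows are equal rest rows, in which a rise of at most $a+1$ is at most $2N$. So we obtain a run through the calendar.

If the labels are $w-1-y$, the same calculation gives a run when $\ell$ is read in decreasing order.

In either case, the positions $\ell=kM,\dots,kM+M-1$ carry out one round, by Lemmas 2 and 3. Call it *cycle $k$*. It takes place within blocks $k$ and $k+1$. Successive cycles are successive rounds, in forward order in the first case and in reverse order in the second.

*Step 3: forcing inputs.* At the end of block $k+1$, cycle $k$ is known. Its counter shows whether cycle $k+3$ is active. If so, we can force either value of $u$ in cycle $k+3$, as follows.

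In both orientations, critical jump $i$ of that cycle would mean consecutive services of agent $i$ in slots $j$ and $j+k_i$, where $j$ is determined by the layout. Make at most $s-1$ slips in block $k+2$, so that $B$ moves to the class of $j$ modulo $s$. They fit at the required spacing because $M>2s$. Make no slips in the next three blocks.

Then $[j,j+k_i)$ is aligned, and Lemma 5(2) excludes the jump. By Lemmas 2 and 3, excluding jump 1 forces $u=0$, and excluding jump 2 forces $u=1$. Active cycles are four apart, so we can do this for every active cycle among $3,\dots,2\Gamma+2$.

*Step 4: the contradiction.* In the reverse orientation, cycles $k+2,k+1,k$ are the three inactive rounds that follow the active cycle $k+3$. The bit $\bar u$ seen in cycle $k$ must therefore equal the input of cycle $k+3$. Force the opposite input.

In the forward orientation, the configuration $\gamma$ seen in cycle $k$ is the one from which the active cycle $k+3$ starts. Force $u=u^*(\gamma)$ each time. The $2\Gamma$ cycles $3,\dots,2\Gamma+2$ then contradict Lemma 1. ∎

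### C. Proof of Theorem 3 and consequences

*Proof of Theorem 3, parts 2 and 3.* Assumption 2 implies Assumption 1 with $n_i=\eta(\alpha_i)$. By Propositions 2 and 3, the constructed instance is therefore feasible under either assumption exactly when $\omega$ is accepted. This proves both hardness claims.

Problem $\mathrm P_{n,W}$ is a safety game. A position records the time since each agent was served and the last $W-1$ values of $\nu$. There are at most $2^{W-1}\prod_i\alpha_i$ safe positions. Repeatedly deleting those from which the channel can force a violation or a deleted position solves the game in exponential time. ∎

**Corollary 1.** Let $W\ge n+2$, with binary input.

1. Neither $\mathrm P_{n,W}$ nor $\mathrm P_{\rm b}$ has a polynomial-time algorithm.
2. Unless PSPACE = EXPTIME, neither reduces to $\mathrm P_0$ in polynomial time, even if the reduction may add agents and choose arbitrary connection patterns.
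3. Unless PSPACE = EXPTIME, no deterministic algorithm with polynomial memory acts as a feasible policy on every accepted instance of $\mathrm P_{n,W}$, however much time it takes per step.

*Proof.* Part 1 follows from the time hierarchy theorem. Part 2 follows from $\mathrm P_0\in\mathrm{PSPACE}$.

For part 3, suppose that such an algorithm exists. An instance is then rejected exactly when some permitted loss sequence makes the algorithm miss a deadline, exceed its memory bound, or fail to produce its next decision. This is a reachability question on configurations of polynomial size, so it lies in PSPACE. ∎

## VI. Conclusions

Shortening the safe time intervals, as proposed in [1], is exact when the loss rule only limits the length of a burst. For every other fixed window rule with $1\le n<W$, single-channel scheduling with acknowledgments and binary input is EXPTIME-complete. In the hard instances, only two agents ever need to wait longer than their shortened intervals, and only by one slot.

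The reduction uses exponentially large intervals and concerns exact feasibility. It does not settle unary input, and it does not limit approximate schedulers. For $\mathrm P_{\rm b}$ we have proved hardness only: its loss history can be exponentially long, and we do not know whether it belongs to EXPTIME.
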